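# Half-integrality of Capacitated Cut-Covering Problems and a Converse of Jain's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a symmetric nonnegative integer-valued set function on a set of terminals. Consider the polyhedra of edge-capacities that lie within integer bounds and cover a positive integer multiple of $f$, over all undirected networks containing the terminals. We classify all functions $f$ by the extreme points of these polyhedra.

Suppose that $f$ satisfies a four-set condition slightly weaker than skew-supermodularity. Then every non-integral extreme point has a coordinate of fractional part at least $1/2$, and a single invariant $\omega(f)$ governs the denominators. All extreme points are integral exactly when $\omega(f)=0$, and half-integral exactly when $\omega(f)\le 1$. For $\omega(f)\ge 2$ the largest denominator on $n$ nodes is $\Theta(n^{\omega(f)-1})$. If the condition fails, then all fractional parts can be arbitrarily small, and every rational polytope occurs as a face, up to affine isomorphism. The negative results use non-terminal nodes, multiples of $f$, and capacity bounds.

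## 1 Introduction

Let $T$ be a finite set of *terminals*, with $|T|\ge 2$. A *requirement function* is a function $f:2^T\to\mathbf Z_+$ with $f(\emptyset)=0$ and $f(X)=f(T\setminus X)$ for $X\subseteq T$. Let $G=(V,E)$ be an undirected graph with $V\supseteq T$, possibly with parallel edges. We write $\delta X$ for the set of edges leaving $X\subseteq V$, and $1_F$ for the incidence vector of $F$, and we put $x(F):=\sum_{e\in F}x(e)$. For a positive integer $k$ and bounds $l:E\to\mathbf Z_+$ and $u:E\to\mathbf Z_+\cup\{+\infty\}$, we call

$$\{x\in\mathbf R^E \mid l\le x\le u,\ \ x(\delta X)\ge k f(X\cap T)\ \ (X\subseteq V)\} \tag{1.1}$$

an *$f$-polyhedron of order $|V|$*.

Minimizing a linear cost over (1.1) is the standard LP-relaxation of survivable network design. When $G$ is the complete graph on $T$ and $(k,l,u)=(1,0,+\infty)$, this problem is denoted by NSP$[f]$. The network synthesis problem of Gomory and Hu [6] is NSP$[R]$, where

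$$R(X):=\max\{r_{ij}\mid i\in X,\ j\in T\setminus X\} \tag{1.2}$$

for given flow-requirements $r_{ij}\in\mathbf Z_+$, and an empty maximum is zero. They found a half-integral optimal solution for uniform costs.

Hau, Hirai, and Tsuchimura [7] extended this result. Call $f$ *skew-supermodular* if

$$f(X)+f(Y)\le\max\{f(X\cap Y)+f(X\cup Y),\ f(X\setminus Y)+f(Y\setminus X)\}\quad(X,Y\subseteq T), \tag{1.3}$$

and *normal* if $f(X\cup Y)\le f(X)+f(Y)$ for disjoint $X,Y$.

**Theorem 1.1 ([7]).** *If $f$ is normal and skew-supermodular and the cost is a tree metric, then* NSP$[f]$ *has a half-integral optimal solution.*

The stated motivation of [7] was to trace half-integrality back to a property of the set function. Theorem 1.1 still restricts the cost, and it admits no capacity bounds. In this paper we determine exactly which requirement functions give half-integrality for all costs in all $f$-polyhedra, and what happens for the other functions.

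The *denominator* of a rational vector $x$ is the least positive integer $d$ such that $dx$ is integral. Let $D_f(n)$ be the largest denominator of an extreme point of an $f$-polyhedron of order at most $n$. We need two notions to describe it.

The first is a relaxation of (1.3). For a partition $(A,B,C,D)$ of $T$ into possibly empty parts, put $p:=f(A\cup B)$ and $q:=f(B\cup C)$. We call $f$ *uncrossable* if every such partition with $p,q>0$ satisfies at least one of the six inequalities

$$\begin{array}{ll}
f(A)+f(C)\ge p+q,\quad & f(B)+f(D)\ge p+q,\\
f(A)+f(B)\ge p+2q, & f(C)+f(D)\ge p+2q,\\
f(A)+f(D)\ge 2p+q, & f(B)+f(C)\ge 2p+q.
\end{array} \tag{1.4}$$

The first line is (1.3) for $X=A\cup B$ and $Y=B\cup C$. For a $\{0,1\}$-valued function the other lines cannot hold, so the term agrees with its usual meaning [18].

The second notion counts branching points. Let $\tau$ be a tree and $\varphi:T\to V(\tau)$ a map. For a node $v$ and an edge $e$ at $v$, the *branch* $\tau(v,e)$ is the node set of the component of $\tau-e$ that avoids $v$. For a set $J$ of edges at $v$, put

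$$f(v,J):=f\Big(\varphi^{-1}\Big(\bigcup_{e\in J}\tau(v,e)\Big)\Big),\qquad c(e):=f(v,\{e\}).$$

By symmetry, $c(e)$ does not depend on the end $v$ of $e$. We call $(\tau,\varphi)$ an *$f$-tree* if $c$ is positive and

$$f(v,J)\le c(J) \tag{1.5}$$

for all $v$ and $J$. A node $v$ is *free* if (1.5) is strict whenever $|J|\ge2$. A *fork* is a free node of degree at least three. Let $\omega(f)$ be the maximum number of forks in an $f$-tree. Every leaf carries a terminal, so $\omega(f)\le|T|-2$.

Our main result is the following. Constants in asymptotic notation may depend on $f$.

**Theorem 1.2.** *Let $f$ be a requirement function.*

(1) *Suppose that $f$ is uncrossable.*

- (a) *Every non-integral extreme point of an $f$-polyhedron has a coordinate of fractional part at least $1/2$.*
- (b) *If $\omega(f)=0$, then all extreme points of $f$-polyhedra are integral.*
- (c) *If $\omega(f)=1$, then all of them are half-integral, and some are not integral.*
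- (d) *If $\omega(f)\ge2$, then $D_f(n)=\Theta(n^{\omega(f)-1})$.*

(2) *Suppose that $f$ is not uncrossable.*

- (a) *For every integer $m\ge2$, some $f$-polyhedron has a non-integral extreme point all of whose fractional parts lie in $\{0,1/m\}$.*
- (b) $D_f(n)\ge 2^{\Omega(n)}$.
- (c) *Every nonempty rational polytope is affinely isomorphic to a face of an $f$-polyhedron.*

In particular, bounded denominators force half-integrality, and this happens exactly when $f$ is uncrossable and $\omega(f)\le1$.

For skew-supermodular $f$, part (1a) is the theorem of Jain [11] on which iterative rounding rests. Part (2a) is its converse. If the fractional parts of an extreme point are guaranteed to reach some fixed positive threshold, then $f$ is uncrossable and the threshold can be taken to be $1/2$.

Section 2 discusses earlier work, gives a local test for half-integrality, and applies the theorem to familiar functions. Section 3 proves Theorem 1.2.

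## 2 Related work and application

**Related work.** Theorem 1.1 belongs to a line of results that restrict the cost. Frank [4] treated connectivity augmentation with node-induced costs. Szigeti [17] treated skew-supermodular functions with uniform costs. Hirai and Nitta [9] studied the integer problem with tree-metric costs.

For arbitrary costs and capacities, Fukunaga [5] proved that the relaxation of the generalized terminal backup problem is half-integral. The edge-connectivity case of his result is contained in (1b) and (1c). In the other direction, Pritchard [14] found extreme points of the edge-connectivity LP with exponentially large denominators. All nodes are terminals in his examples, whereas our terminal set is fixed.

Iterative rounding has been carried beyond skew-supermodularity for particular problems [3, 12]. Simmons, Bansal, and Cheriyan [16] showed that Jain's theorem fails for covering small cuts. We are not aware of an earlier necessary and sufficient condition on $f$, either for Jain's property or for half-integrality.

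Fixing a pattern on the terminals and letting the network vary is the viewpoint of Karzanov's fractionality problem for multiflows; see Hirai [8]. Universality results in the spirit of (2c) are known for two-commodity flows [10] and for three-way transportation polytopes [2].

We borrow three tools. The proof of (1a) is Jain's uncrossing, with the additional inequalities of (1.4), followed by the counting argument of Nagarajan, Ravi, and Singh [13]. The matrices behind (1c) are incidence matrices of bidirected graphs; see [1]. The constructions for (1c) and (1d) use an idea of [7]: weight paths in a tree so that all cuts of the tree are tight, and deduce feasibility by uncrossing.

**Application: a local test.** A *tripod* is a triple $(A_1,A_2,A_3)$ of disjoint subsets of $T$ such that $f(A_i)>0$ for each $i$, and

$$f\Big(\bigcup_{i\in I}A_i\Big)<\sum_{i\in I}f(A_i)\qquad(I\subseteq\{1,2,3\},\ |I|\ge2).$$

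A *double tripod* is a pair of tripods $(A_1,A_2,A_3)$ and $(B_1,B_2,B_3)$ with $A_3\cup B_3=T$ and $f(A_3\cap B_3)\le f(A_3)+f(B_3)$.

**Theorem 2.1.** *All extreme points of $f$-polyhedra are integral if and only if $f$ is uncrossable and has no tripod. They are all half-integral if and only if $f$ is uncrossable and has no double tripod.*

*Proof.* By Theorem 1.2 we may assume that $f$ is uncrossable. The terminal sets of any three branches at a fork form a tripod. Conversely, a tripod gives a star with three leaves whose center is a fork. This proves the first statement.

Given two forks $z,z'$ of an $f$-tree, choose tripods at them so that $A_3$ comes from the branch at $z$ containing $z'$, and $B_3$ from the branch at $z'$ containing $z$. Then $A_3\cup B_3=T$. The intersection of these two branches is either empty or left by two edges, of capacities $f(A_3)$ and $f(B_3)$. By Lemma 3.4 below, applied with no paths, the capacity $c$ covers $f\circ\varphi^{-1}$. Hence we have a double tripod.

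Conversely, given a double tripod, take a path $z,w,z'$ and attach two leaves to each of $z$ and $z'$. Map $A_1,A_2$ to the leaves at $z$, and the rest of $T\setminus A_3$ to $z$. Map $T\setminus B_3$ in the same way at $z'$, and map $A_3\cap B_3$ to $w$. This is an $f$-tree with forks $z$ and $z'$. □

Thus half-integrality is decided by partitions of $T$ into at most seven parts.

**Application to normal functions.** Among normal functions, the class of Theorem 1.1 is exactly the class with Jain's property.

**Theorem 2.2.** *Let $f$ be a normal requirement function.*

(1) *$f$ is uncrossable if and only if it is skew-supermodular.*

(2) *All extreme points of $f$-polyhedra are integral if and only if $f(X)=|b(X)|$ for some $b\in\mathbf Z^T$ with $b(T)=0$.*

*Proof.* By normality and symmetry, the values of $f$ on the three parts of any tripartition of $T$ satisfy the triangle inequalities.

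(1) Skew-supermodularity implies uncrossability. For the converse, note that $|f(B)-f(C)|\le q$. So $f(A)+f(B)\ge p+2q$ implies $f(A)+f(C)\ge p+q$, and the other three cases are symmetric. If $q=0$, then $p\le f(A)+f(B)=f(A)+f(C)$. The case $p=0$ is the same.

(2) The function $|b|$ satisfies (1.3), by the first alternative if $b(X)b(Y)\ge0$ and by the second otherwise. It has no tripod, since among three sets two have $b$-values of the same sign.

Conversely, let $f$ be skew-supermodular with no tripod. Let $P$ maximize $f$, and put $Q:=T\setminus P$. Take disjoint $A,B\subseteq P$ with positive values. By maximality, the triple $(A,B,Q)$ satisfies all tripod inequalities that involve $Q$. Hence $f(A\cup B)=f(A)+f(B)$. If $f(A)$ or $f(B)$ is zero, the triangle inequalities give the same equality. So $f$ is additive on the subsets of $P$, and likewise on those of $Q$.

Put $b(v):=f(\{v\})$ on $P$ and $b(v):=-f(\{v\})$ on $Q$. Then $b(T)=0$. For $A\subseteq P$ and $B\subseteq Q$ we have $f(A\cup B)\ge|f(A)-f(B)|$, while (1.3) gives

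$$f(P)+f(A\cup B)\le\max\{f(A)+f(Q\setminus B),\ f(P\setminus A)+f(B)\}=f(P)+|f(A)-f(B)|.$$

Thus $f=|b|$. □

**Application to flow-requirements.**

**Theorem 2.3.** *Let $R$ be given by (1.2), where each of the $t$ terminals has a positive requirement to some other terminal. The extreme points of $R$-polyhedra are integral for $t=2$ and half-integral for $t=3$. For $t\ge4$ we have $D_R(n)=\Theta(n^{t-3})$.*

*Proof.* The function $R$ is skew-supermodular (see [7]), and $R(X\cup Y)\le\max\{R(X),R(Y)\}$. Hence every tree with positive $c$ is an $R$-tree, and all its nodes are free. Order the terminals so that the first and the last have a positive requirement between them. The trivalent caterpillar with its leaves in this order has positive $c$ and $t-2$ forks. So $\omega(R)=t-2$. □

We add three examples.

- For terminal backup with $|T|\ge3$, only singletons and their complements have positive values. Such a function is uncrossable. In a double tripod, $A_3$ and $B_3$ would be singletons, contrary to $A_3\cup B_3=T$. This recovers the half-integrality in [5] for edge-connectivity.
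- On $T=\{1,2,3,4\}$, put $f(\{1\})=f(\{2\})=f(\{1,2\})=2$ and $f(\{2,3\})=1$, extend by symmetry, and put $f=0$ elsewhere. This function is uncrossable only by virtue of the last two lines of (1.4). So these lines cannot be dropped.
- On the same $T$, let $f(X)$ count the pairs among $13$ and $24$ that $X$ separates. This two-commodity function is not uncrossable.

## 3 Proof

Two subsets $X,Y$ of $V$ *cross* if their four *corners* $X\cap Y$, $X\setminus Y$, $Y\setminus X$, and $V\setminus(X\cup Y)$ are nonempty. A family is *cross-free* if no two members cross. For a requirement function $g$ on $V$, a vector $x\ge0$ *covers* $g$ if $x(\delta X)\ge g(X)$ for all $X$. We call $X$ *tight* if $x(\delta X)=g(X)>0$. If $f$ is uncrossable, then so is $g=kf\circ\varphi^{-1}$ for every map $\varphi:T\to V$.

We begin with two lemmas. Part (1) of the first extends [7, Lemma 3.1].

**Lemma 3.1.** *Let $g$ be uncrossable, let $x\ge0$, and let $\mathcal L$ be a cross-free family of tight sets.*

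(1) *If $x(\delta X)\ge g(X)$ for every $X$ that crosses no member of $\mathcal L$, then $x$ covers $g$.*

(2) *Suppose that $x$ covers $g$ and that $\mathcal L$ is a maximal cross-free family of tight sets. Then, on the support of $x$, the vector $1_{\delta X}$ of every tight set $X$ is a linear combination of the vectors $1_{\delta Y}$ $(Y\in\mathcal L)$.*

*Proof.* For a partition $(A,B,C,D)$ of $V$, put $X=A\cup B$ and $Y=B\cup C$. Checking the six types of edges between parts gives

$$1_{\delta A}+1_{\delta C}\le1_{\delta X}+1_{\delta Y},\qquad 1_{\delta A}+1_{\delta B}\le1_{\delta X}+2\cdot1_{\delta Y}.$$

Rotating the labels gives such an inequality for each entry of (1.4). So whenever $g(X),g(Y)>0$, there are corners $U,W$ and numbers $\alpha,\beta>0$ with

$$\alpha g(X)+\beta g(Y)\le g(U)+g(W),\qquad 1_{\delta U}+1_{\delta W}\le\alpha1_{\delta X}+\beta1_{\delta Y}. \tag{3.1}$$

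Suppose that $X$ crosses $Y\in\mathcal L$. We claim that every corner crosses fewer members of $\mathcal L$ than $X$ does. No corner crosses $Y$. Let $Z\in\mathcal L$ not cross $X$. One side of $Z$ lies in a side of $X$, and one side of $Z$ lies in a side of $Y$. These are the same side of $Z$, since otherwise a side of $X$ and a side of $Y$ would cover $V$. So this side lies in a corner, and $Z$ crosses no corner. This proves the claim.

For (1), suppose that some $X$ has $x(\delta X)<g(X)$, and choose it to cross as few members of $\mathcal L$ as possible. It crosses some $Y\in\mathcal L$. By (3.1) and the claim,

$$\alpha g(X)+\beta g(Y)\le g(U)+g(W)\le x(\delta U)+x(\delta W)\le\alpha x(\delta X)+\beta x(\delta Y). \tag{3.2}$$

Since $Y$ is tight, this contradicts the choice of $X$.

For (2), use induction on the number of members crossed by $X$. If there is none, then $X\in\mathcal L$. Otherwise (3.2) holds with equality throughout. Then the second inequality of (3.1) is an equality on the support of $x$. Moreover, each of $U,W$ is either tight or left by no edge of the support. The induction hypothesis finishes the proof. □

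The second lemma is standard; see [1].

**Lemma 3.2.** *Let $M$ be a nonsingular $\{0,\pm1\}$-matrix with at most two nonzero entries in each column. Then the entries of $M^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$.*

*Proof.* Regard the rows as nodes and the columns as edges or half-edges. Each component has as many columns as rows, so it is a tree with one additional edge or half-edge. Solve $My=1_{\{v\}}$ by eliminating leaves. This gives $\pm1$ along the path from $v$ to the cycle or half-edge of its component, and $\pm1$ on that half-edge. On the cycle all values have the same modulus, which is $1/2$ by nonsingularity. All other values are zero. □

**Proof of Theorem 1.2 (1): part (a) and the upper bounds.** Let $f$ be uncrossable, and let $x$ be an extreme point of an $f$-polyhedron of order $n$. Put $g(X):=kf(X\cap T)$. Let $F$ be the set of edges on which $x$ is not integral, and assume $F\neq\emptyset$. Let $y\in(0,1)^F$ be the vector of fractional parts, and let $\chi_X$ be the restriction of $1_{\delta X}$ to $F$.

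Take a maximal cross-free family $\mathcal L$ of tight sets. No edge of $F$ is at a bound. Since $x$ is extreme, Lemma 3.1 (2) shows that

$$\text{the vectors }\chi_X\ (X\in\mathcal L)\text{ span }\mathbf R^F,\text{ and each }\chi_X\cdot y\text{ is an integer.} \tag{3.3}$$

For (a), we count as in [13]. Among the members of $\mathcal L$ avoiding a fixed node, choose $|F|$ sets with independent vectors. They form a laminar family. Suppose that $y(e)<1/2$ for all $e\in F$. Let each edge $e\in F$ pay $y(e)$ to the smallest chosen set containing one end, $y(e)$ to the smallest containing the other end, and $1-2y(e)$ to the smallest containing both, whenever these sets exist.

A chosen set $S$ with children $S_1,\dots,S_j$ receives an amount congruent to $(\chi_S-\sum_i\chi_{S_i})\cdot y$ modulo $1$. So this amount is an integer. It is positive, since otherwise $\chi_S=\sum_i\chi_{S_i}$. Thus the sets receive at least $|F|$ in total. But each edge pays at most $1$, and an edge leaving a maximal chosen set pays less. This contradiction proves (a).

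Next represent $\mathcal L$ by a tree $\tau$ and a map $\psi:V\to V(\tau)$, so that the members of $\mathcal L$ are the sets $S(v,e):=\psi^{-1}(\tau(v,e))$; see [15, Section 13.4]. The tree has at most $2n-3$ edges, and hence $|F|\le2n-3$. Let $\varphi$ be the restriction of $\psi$ to $T$. For a set $J$ of edges at $v$ and $U:=\bigcup_{e\in J}S(v,e)$, we have

$$kf(v,J)\le x(\delta U)\le\sum_{e\in J}x(\delta S(v,e))=kc(J). \tag{3.4}$$

So $(\tau,\varphi)$ is an $f$-tree.

The *turn graph* at $v$ has the edges of $\tau$ at $v$ as its vertices. Two of them, $e$ and $e'$, are adjacent if an edge in the support of $x$ joins $S(v,e)$ and $S(v,e')$. Call $v$ *odd* if its turn graph is not bipartite.

We claim that every odd node $v$ is a fork. Its degree is at least three. Suppose that $f(v,J)=c(J)$ with $|J|\ge2$. By (3.4), the set $U$ is tight and $J$ is independent in the turn graph. Since $U$ crosses no member of $\mathcal L$, it belongs to $\mathcal L$. Therefore $U$ or $V\setminus U$ lies in a single set $S(v,e)$. All these sets are nonempty and $|J|\ge 2$, so it is $V\setminus U$ that does, and $J$ consists of all edges at $v$ but one. Then the turn graph is bipartite, a contradiction. Hence there are at most $\omega(f)$ odd nodes.

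For an edge $e$ of $\tau$, write $\chi_e:=\chi_{S(v,e)}$. For each node $v$ that is not odd, choose a proper coloring $\sigma_v$ of its turn graph by $\pm1$, and put

$$\rho_v:=\sum_{e\text{ at }v}\sigma_v(e)\chi_e .$$

Consider an edge $ij\in F$ and the path of $\tau$ between $\psi(i)$ and $\psi(j)$. If the path passes through $v$, its two edges at $v$ have opposite colors, and $\rho_v(ij)=0$. So $\rho_v(ij)$ is nonzero only when $v$ is an end of the path, and then it is $\pm1$. Thus the matrix with rows $\rho_v$ has at most two nonzero entries in each column.

Root $\tau$, at an odd node if there is one. To each non-root node $v$ assign the row $\rho_v$ if $v$ is not odd, and the row $\chi_e$ of its parent edge $e$ if $v$ is odd. These rows arise from the vectors $\chi_e$ by a triangular integer transformation with diagonal $\pm1$. By (3.3), they span $\mathbf R^F$ and have integer products with $y$.

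Suppose that $\omega(f)=0$. Then no node is odd. Since $\tau$ is a tree, we can choose the colorings so that $\sigma_v(e)=-\sigma_w(e)$ for each edge $e=vw$. Then $\sum_v\rho_v=0$, so the rows $\rho_v$ form the incidence matrix of a digraph. Total unimodularity makes $y$ integral, a contradiction. This proves (b).

Suppose that $\omega(f)\ge1$. Choose $|F|$ independent rows. Let $s\le\omega(f)-1$ of them come from odd nodes. After reordering the columns, the system for $y=(y_0,y_1)$ reads

$$M_0y_0+M_1y_1=h,\qquad N_0y_0+N_1y_1=h'.$$

Here $h,h'$ are integral, $(M_0\ M_1)$ consists of rows $\rho_v$, the matrix $M_0$ is nonsingular, and $(N_0\ N_1)$ is a $\{0,1\}$-matrix with $s$ rows. By Lemma 3.2,

$$K:=2(N_1-N_0M_0^{-1}M_1)$$

is a nonsingular integer $s\times s$ matrix, with entries of modulus at most $2+4|F|\le8n$. Also $Ky_1=2(h'-N_0M_0^{-1}h)$ is integral. Hence $(\det K)y_1$ and $2(\det K)y_0$ are integral, where $\det K=1$ if $s=0$. So the denominator of $x$ is at most $2\,s!\,(8n)^s$. This gives the upper bounds in (c) and (d). □

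**Tree networks.** In the remaining constructions we build a graph on a node set $N$ disjoint from $T$, together with a map $\varphi:T\to N$. An edge is *fixed* if its two bounds coincide. We always join each terminal $i$ to $\varphi(i)$ by a fixed edge of capacity $k\max f$. Cuts containing such an edge are covered. The other constraints of (1.1) say that $x$ covers $kf\circ\varphi^{-1}$ on $N$.

A node of an $f$-tree is a *funnel* if it carries no terminal and has an incident edge, its *stem*, whose capacity $c$ equals the total capacity of its other edges. At a funnel $v$, inequality (1.5) is strict for every $J$ that contains the stem and another edge. Indeed, if $J'$ is the set of the remaining edges at $v$, then $f(v,J)=f(v,J')\le c(J')<c(J)$.

**Lemma 3.3.** *There is an $f$-tree with $\omega(f)$ forks in which every node is free or a funnel.*

*Proof.* Start with an $f$-tree with $\omega(f)$ forks. Suppose that $v$ is neither free nor a funnel. Choose $J$ with $|J|\ge2$ and $f(v,J)=c(J)$. Move the edges of $J$ from $v$ to a new node $v'$ without terminals, and add the edge $vv'$. Its capacity is $c(J)$, so $v'$ is a funnel with stem $vv'$.

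For a set of edges at $v'$ that contains the stem, (1.5) follows by passing to the complementary set. Every other instance of (1.5) is an instance for the old tree. The forks are unaffected and the degree of $v$ drops, so repeating this step proves the lemma. □

In such a tree, call a path *admissible* if it uses the stem at each of its inner nodes that is not free. For a family $\mathcal P$ of paths with weights $y:\mathcal P\to\mathbf R$, the *load* of an edge is the total weight of the paths containing it.

**Lemma 3.4.** *Let $f$ be uncrossable, and let $(\tau,\varphi)$ be an $f$-tree. Let $\mathcal P$ be a family of paths in $\tau$ with weights $y\ge0$. Suppose that:*

(i) *either $\mathcal P$ is empty, or every node is free or a funnel and all paths in $\mathcal P$ are admissible;*

(ii) *all loads are integers, and no other real weights on $\mathcal P$ give the same loads.*

*Fix each edge $e$ of $\tau$ at $kc(e)$ minus its load. For each $P\in\mathcal P$, add an edge with bounds $0$ and $+\infty$ between the ends of $P$, and give it the value $y(P)$. For large $k$, the resulting vector $x$ is an extreme point of this $f$-polyhedron.*

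*Proof.* Take $k\ge2y(\mathcal P)$, so that $x\ge0$. All branches are tight. We apply Lemma 3.1 (1) to the family of branches.

Let $X\subseteq V(\tau)$ cross no branch. Every edge of $\tau$ has a side that is contained in $X$ or disjoint from $X$. Orient the edge away from such a side, and take a sink $v$. Then $X$ or its complement is the union of the branches given by a set $J$ of edges at $v$. Therefore

$$x(\delta X)=kc(J)-2y(\{P\in\mathcal P\mid P\text{ uses two edges of }J\}).$$

If $f(v,J)<c(J)$, this is at least $kf(v,J)$ by the choice of $k$. Otherwise no path uses two edges of $J$. Indeed, when $\mathcal P\ne\emptyset$ and $|J|\ge2$, the node $v$ is then a funnel that is not free, and $J$ avoids its stem. So $x$ is feasible.

By (ii), the tight branches and the fixed edges determine $x$. Hence $x$ is extreme. □

**Proof of Theorem 1.2 (1): the lower bounds.** Take an $f$-tree as in Lemma 3.3. A *joint near $v$ on $e$* is a new node that subdivides the original edge $e$ between its end $v$ and its midpoint. Joints are free, so adding them preserves the properties in Lemma 3.3.

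If $\omega(f)=1$, place joints near the fork on three of its edges. Give weight $1/2$ to each of the three paths between them. Lemma 3.4 applies, and (c) follows.

Now let $z_0,\dots,z_s$ be the forks, where $s=\omega(f)-1\ge1$. Let $m_1,\dots,m_s\ge2$ be pairwise coprime. For each $i\ge1$ we build a family of paths along the path $P_i$ from $z_0$ to $z_i$. Different families use different joints.

Let $v_1,\dots,v_h$ be the inner nodes of $P_i$, in order, at which $P_i$ violates admissibility. Each is a funnel whose stem is not on $P_i$. Let $a$ be $z_0$ or a joint near $z_0$ outside $P_i$, and let $b$ be such a node for $z_i$. To form a *passage* from $a$ to $b$, place a new joint $w_j$ near each $v_j$ on its stem, and take the $h+1$ paths between consecutive nodes of the sequence $a,w_1,\dots,w_h,b$. These paths are admissible.

Choose two edges $e_0,e_1$ at $z_0$ and two edges $e_0',e_1'$ at $z_i$, none of them on $P_i$. The $i$th family consists of the following paths.

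- For $j=1,\dots,m_i$, take a passage from a new joint $a_j$ near $z_0$ on $e_{j\bmod2}$ to a new joint $b_j$ near $z_i$ on $e'_{j\bmod2}$.
- For odd $j<m_i$, take the path from $b_j$ to $b_{j+1}$. For even $j<m_i$, take the path from $a_j$ to $a_{j+1}$.

Two ends are not used by the second rule, namely $a_1$ and one of $a_{m_i},b_{m_i}$. We place these two at the forks themselves, instead of at joints. All paths are admissible, because forks are free.

The paths of the family form a single chain, in which consecutive paths share a joint as an end. Each joint is an end of exactly two paths, and both leave it in the same direction. So the sum of their weights is the difference of the loads on the two edges at the joint.

Consider weights for which this sum is $1$ at every joint. They are described by one parameter $\theta_i$, which is the common weight of the first paths of all $m_i$ passages. On an edge of the subdivided path $P_i$, the family has load $m_i\theta_i$ or $m_i(1-\theta_i)$. On any other edge, its paths come in pairs that end at a common joint. There its load is an integer independent of $\theta_i$.

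Choose $\theta_i:=1/m_i$ for all $i$. Then all loads are integers. Any weights with the same loads have sum $1$ at every joint, and so are described by parameters $\theta_1',\dots,\theta_s'$. The load on the last edge of $P_i$ depends on $\theta_j'$ exactly when $z_i$ lies on $P_j$. Treating the forks in order of decreasing distance from $z_0$, we obtain $\theta_i'=\theta_i$ for all $i$.

Lemma 3.4 now gives an extreme point with denominator $m_1\cdots m_s$ in an $f$-polyhedron of order $O(m_1+\dots+m_s)$. For every positive integer $m$, the numbers $m_i:=1+i\,s!\,m$ are pairwise coprime. Hence $D_f(n)=\Omega(n^s)$, and (d) follows. □

**Grid networks.** Call a system $My=\beta$ a *two-interval system* if $M$ is a $\{0,1\}$-matrix, $\beta$ is integral, and the equations form two nonempty ordered blocks with the following property. Each variable occurs in a nonempty interval of the first block, and in a possibly empty interval of the second.

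**Lemma 3.5.** *Suppose that $f$ is not uncrossable. For every two-interval system, there is an $f$-polyhedron that equals $\{y\ge0\mid My\ge\beta\}$ after its fixed coordinates are deleted. Its order is linear in the number of variables and equations.*

*Proof.* Take a partition $(A,B,C,D)$ with $p,q>0$ that violates all of (1.4). We may assume that

$$r:=f(A\cup C)<p+q. \tag{3.5}$$

Indeed, if $r\ge p+q$, exchange the names of $A$ and $B$. This keeps $p$ and interchanges $q$ and $r$. The thresholds $p+q$, $p+2q$, $2p+q$ of the old sums in (1.4) become $2p+r$, $p+2r$, $p+r$, respectively, and so do not decrease. Condition (3.5) becomes $q<p+r$, which holds.

Next we find rational numbers $\xi,\eta$ with

$$0<\xi<q,\qquad 0<\eta<p, \tag{3.6}$$

$$f(A)<\xi+\eta<p+q-f(C),\qquad f(B)-p<\xi-\eta<q-f(D). \tag{3.7}$$

Both systems describe open rectangles. The second is nonempty because the first line of (1.4) fails. If the rectangles were disjoint, a line parallel to a side of one of them would separate them. So it suffices to compare their ranges of $\xi+\eta$, $\xi-\eta$, $\xi$, and $\eta$.

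The ranges of $\xi\pm\eta$ under (3.7) lie within those under (3.6), because $f\ge0$. Under (3.7), the ranges of $2\xi$ and $2\eta$ are

$$\big(f(A)+f(B)-p,\ p+2q-f(C)-f(D)\big),\qquad\big(f(A)+f(D)-q,\ 2p+q-f(B)-f(C)\big).$$

They meet $(0,2q)$ and $(0,2p)$, respectively, because the last two lines of (1.4) fail. So $\xi$ and $\eta$ exist.

Let the two blocks have $\mu$ and $\nu$ equations. We work in the grid $\{0,\dots,\mu\}\times\{0,\dots,\nu\}$. A variable with intervals $\{i+1,\dots,i'\}$ and $\{j+1,\dots,j'\}$ becomes an edge from $(i,j)$ to $(i',j')$ with bounds $0$ and $+\infty$. For an empty second interval, take $j=j'=0$. Let $N$ consist of the ends of these edges and all boundary points of the grid. Map $A,B,C,D$ to the corners $(0,0),(0,\nu),(\mu,\nu),(\mu,0)$, respectively.

Join consecutive points of $N$ along each row (second coordinate constant) and along each column (first coordinate constant). For a small rational $\varepsilon>0$, define a capacity $x^0$ on these edges as follows.

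- Interior rows and interior columns have capacity $\varepsilon$.
- Row $0$ has capacity $\eta-(\nu-1)\varepsilon$, and row $\nu$ has capacity $p-\eta$.
- Column $0$ has capacity $\xi-(\mu-1)\varepsilon$, and column $\mu$ has capacity $q-\xi$.

For $1\le i\le\mu$, let $X_i$ be the set of points with first coordinate less than $i$. For $1\le j\le\nu$, let $Y_j$ be the set of points with second coordinate less than $j$. Put $g:=f\circ\varphi^{-1}$. Then $x^0(\delta X_i)=p=g(X_i)$ and $x^0(\delta Y_j)=q=g(Y_j)$.

We claim that, for small $\varepsilon$, every set $W$ with $g(W)>0$, other than these sets and their complements, has $x^0(\delta W)>g(W)$. There are three cases.

- If $W$ separates one corner from the other three, the boundary cycle alone gives the claim, by (3.7).
- If $W$ separates two opposite corners from the other two, it cuts all four sides. The claim follows from (3.5).
- Otherwise, by symmetry, $W$ contains exactly the two corners of column $0$, and $g(W)=p$. It cuts rows $0$ and $\nu$. If it also cuts column $0$ or column $\mu$, then $x^0(\delta W)>p$ by (3.6). If not, it cuts every row, so $x^0(\delta W)\ge p$. Equality requires that it cut each row once and no column, and then $W$ is some $X_i$.

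Among the cuts $\delta X_i$ and $\delta Y_j$, the edge from $(i-1,0)$ to $(i,0)$ belongs only to $\delta X_i$. Likewise the edge from $(0,j-1)$ to $(0,j)$ belongs only to $\delta Y_j$. Choose a large $k$ such that $kx^0$ is integral. Fix the row and column edges at $kx^0$, except that on each of the edges just named we subtract the entry of $\beta$ for the corresponding equation.

For large $k$ these capacities are nonnegative. By the claim, they already satisfy all constraints except those of the sets $X_i,Y_j$ and their complements. These remaining constraints read $My\ge\beta$. □

**Proof of Theorem 1.2 (2).** Consider nonnegative variables $z$ divided into groups, subject to

$$\text{the variables of each group sum to }1,\qquad Hz=h, \tag{3.8}$$

where $H$ is a nonnegative integer matrix with at least one row and $h$ is integral. We rewrite (3.8) as a two-interval system.

Let $L\ge1$ bound the column sums of $H$. For a group of size $d$, introduce variables $y_1,\dots,y_{Ld}$ and the equations

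$$y_j+y_{j+1}+\dots+y_{j+d-1}=1\qquad(1\le j\le Ld-d+1).$$

They say that the sequence has period $d$ and that one period sums to $1$. So it consists of $L$ copies of each variable of the group. These equations, listed group by group, form the first block.

For the second block, write each equation of $Hz=h$ as a sum of distinct copies, using no copy in two equations. This is possible by the choice of $L$. We obtain a two-interval system. By Lemma 3.5, the solution set of (3.8), if nonempty, is affinely isomorphic to the face $\{y\ge0\mid My=\beta\}$ of an $f$-polyhedron. Its coordinates are copies of the variables $z$, together with fixed integers.

For (a), take one group of size $m$ and the equations $mz_i=1$. The face is a single point, and all its fractional parts are $0$ or $1/m$.

For (b), take groups $\{z_i,\bar z_i\}$ for $1\le i\le m$, and the equations $2z_i+\bar z_{i+1}=1$ $(i<m)$ and $2z_m=1$. The only solution has $z_1=2^{-m}$. Here $L=2$, so the order is $O(m)$.

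For (c), pass to the slack variables of a rational description of the polytope. This identifies it with a bounded intersection of a nonnegative orthant and a rational affine subspace. Scale it so that the coordinates sum to at most $1$, and add one more variable to make the sum equal to $1$. Clear the denominators of the other equations, and add multiples of $\sum_iz_i=1$ to make their coefficients nonnegative. The result has the form (3.8) with one group. □

**Remark 3.6.** Only one kind of bound is needed in the constructions. If the upper bounds are dropped, each constructed face remains a face. This gives instances of the augmentation problem, in which $u=+\infty$. Alternatively, replace each fixed edge by parallel unit edges. All other coordinates on the constructed faces are at most $1$, so this gives instances with $l=0$ and $u=1$.

Some bounds are needed, however. For $|T|$ even, let $f(X)$ be the parity of $|X|$. This function is skew-supermodular and has a double tripod when $|T|\ge6$. Yet its polyhedra without bounds are integral, by the Edmonds–Johnson theorem on $T$-joins [15, Chapter 29]. Thus our positive results apply to NSP$[f]$, but we do not characterize the functions for which this uncapacitated problem is half-integral for all costs.

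## References

[1] G. Appa and B. Kotnyek, A bidirected generalization of network matrices, *Networks* **47** (2006), 185–198.

[2] J. A. De Loera and S. Onn, All linear and integer programs are slim 3-way transportation programs, *SIAM Journal on Optimization* **17** (2006), 806–821.

[3] M. Dinitz, A. Koranteng, and G. Kortsarz, Relative survivable network design, arXiv:2206.12245, 2022.

[4] A. Frank, Augmenting graphs to meet edge-connectivity requirements, *SIAM Journal on Discrete Mathematics* **5** (1992), 25–53.

[5] T. Fukunaga, Approximating the generalized terminal backup problem via half-integral multiflow relaxation, *SIAM Journal on Discrete Mathematics* **30** (2016); arXiv:1409.5561.

[6] R. E. Gomory and T. C. Hu, Multi-terminal network flows, *Journal of the Society for Industrial and Applied Mathematics* **9** (1961), 551–570.

[7] T. N. Hau, H. Hirai, and N. Tsuchimura, On half-integrality of network synthesis problem, *Journal of the Operations Research Society of Japan* **57** (2014).

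[8] H. Hirai, The maximum multiflow problems with bounded fractionality, *Mathematics of Operations Research* **39** (2014), 60–104.

[9] H. Hirai and M. Nitta, On integer network synthesis problem with tree-metric cost, arXiv:1706.08015, 2017.

[10] A. Itai, Two-commodity flow, *Journal of the ACM* **25** (1978), 596–611.

[11] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica* **21** (2001), 39–60.

[12] N. Kumar, J. J. Nan, and C. Swamy, Tight guarantees for cut-relative survivable network design via a decomposition technique, arXiv:2507.04473, 2025.

[13] V. Nagarajan, R. Ravi, and M. Singh, Simpler analysis of LP extreme points for traveling salesman and survivable network design problems, *Operations Research Letters* **38** (2010), 156–160.

[14] D. Pritchard, $k$-edge-connectivity: approximation and LP relaxation, arXiv:1004.1917, 2010.

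[15] A. Schrijver, *Combinatorial Optimization*, Springer-Verlag, Berlin, 2003.

[16] M. Simmons, I. Bansal, and J. Cheriyan, A bad example for Jain's iterative rounding theorem for the cover small cuts problem, preprint, 2025.

[17] Z. Szigeti, Hypergraph connectivity augmentation, *Mathematical Programming* **84** (1999), 519–527.

[18] D. P. Williamson, M. X. Goemans, M. Mihail, and V. V. Vazirani, A primal-dual approximation algorithm for generalized Steiner network problems, *Combinatorica* **15** (1995), 435–454.
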